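# Limits to Tuning Least Trimmed Squares with Categorical Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much robustness can be gained by tuning the number $h$ of observations retained by Least Trimmed Squares (LTS). Suppose that good observations outnumber outliers by $\tau n$ off every hyperplane in the regressor space, that good regressors are i.i.d. or categorical, and that good errors have a bounded mean square. Then some $h$ gives a bounded estimator, whatever the outliers are. The bound can be very poor. For every unsaturated categorical design with an intercept and normal good errors, and every small $\tau$, we construct outliers that give LTS an error of at least $\exp(c/\sqrt\tau)$ for all $h$ at once. The order of the exponent is sharp when outlying regressors are bounded. On the same data, another estimator has an error of order at most $\sqrt{\log(1/\tau)}$. We also show that a rule choosing $h$ from the regressors alone can guarantee, across designs and error distributions, a fraction $(\sqrt5-1)/2$ of the contamination tolerated with the best $h$, and no more.

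## 1 Introduction

A researcher who guards against outliers with Least Trimmed Squares (LTS; Rousseeuw, 1984) must decide on the number $h$ of observations to retain. With categorical covariates, this decision can go wrong in two ways. A large $h$ forces outliers into the fit. A small $h$ lets the estimator discard all good observations in a category.

Breakdown point theory balances these risks through the largest number of regressors on a hyperplane (Davies, 1993; Müller, 1995; Mili and Coakley, 1996). Hao and Nielsen (2026), building on Berenguer-Rico and Nielsen (2025), show that LTS can tolerate more when the location of the outliers is taken into account. Their least restrictive hyperplane condition amounts to a positive *margin*: off each relevant hyperplane, good observations outnumber outliers by a share $\tau$ of the sample. Their result under this condition also requires diverging outlier errors and i.i.d. outlying regressors. They then propose algorithms that choose $h$ from hyperplane counts.

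We study how far these results can be improved by a better choice of $h$. There are three findings.

First, the two restrictions on the outliers can be removed if $h$ may depend on the data. With a positive margin, any sufficiently fine grid of values of $h$ contains one for which LTS is bounded.

Second, this improvement has an exponential price, which is our main result. Take any categorical design with an intercept and more cells than parameters, such as two binary regressors without an interaction, and let the good errors be standard normal. We construct outliers such that LTS has an error of at least $\exp(c/\sqrt\tau)$ for every $h$. Even a user who knows the true parameter cannot tune this error away. We prove a matching upper bound $\exp(C/\sqrt\tau)$ for bounded outlying regressors. The exponential growth is absent in saturated designs. It is also specific to the estimator, since a modification of least median of squares avoids it.

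Third, rules that choose $h$ from the regressors alone face a sharp barrier. We measure contamination relative to the smallest number of good observations off a hyperplane. With the best $h$, any ratio below one is tolerated. The breakdown point optimal formula, applied to the observed regressors, guarantees $1/2$. The best rule based on regressors guarantees $(\sqrt5-1)/2\approx0.618$.

Maximum bias and its growth near the breakdown point have been studied by Martin et al. (1989), Berrendero et al. (1998) and Berrendero and Zamar (2001). In that work the estimator is tuned before the contamination is chosen. Our lower bound needs a single contamination that defeats every tuning. Conditions on the pattern of outliers appear earlier in Terbeck and Davies (1998), for two-way tables.

Section 2 gives the setting. Section 3 analyses LTS with the best $h$. Section 4 treats feasible choices of $h$, and Section 5 concludes. Proofs are in the appendix.

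## 2 LTS estimator and the margin

### 2.1 LTS estimator

Let $y_i=x_i'\beta+\sigma\varepsilon_i$ for $i=1,\dots,n$, with $x_i\in\mathbb R^p$. For $1\le h\le n$, define
$$L(h)=\min_{\zeta:|\zeta|=h}\ \min_b\ \sum_{i\in\zeta}(y_i-x_i'b)^2 .$$
A minimising pair $(\zeta,b)$ is a *solution* at $h$, and $\mathcal B_h$ is the set of all such $b$. The parameter of interest is $R'\beta$, where $R'R=I$. The error of LTS is
$$D_h=\sup_{b\in\mathcal B_h}|R'(b-\beta)|/\sigma .$$

### 2.2 Data generating processes

We use the framework of Hao and Nielsen (2026). For each $n$, a set $\zeta_\circ$ indexes $h_\circ$ good observations, where $h_\circ/n\to\lambda_\circ>1/2$. The other observations are outliers. We abbreviate 'with probability tending to one' as w.h.p., and write
$$s_n^2=1+n^{-1}\sum_{i\in\zeta_\circ}\varepsilon_i^2 .$$

**Assumption 1.** $s_n=O_p(1)$.

**Assumption 2.** *The good regressors satisfy one of the following.*

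*(a) They are i.i.d. with distribution $P_{good}$.*

*(b) They take values in a set of cells $\mathcal X=\{v_1,\dots,v_K\}$ that spans $\mathbb R^p$. Their relative frequencies converge in probability to $\pi_k=P_{good}\{v_k\}>0$.*

In case (b), the design is *saturated* if $K=p$ and *unsaturated* if $K>p$.

### 2.3 The margin

Let $n_{good}(\delta)$ and $n_{out}(\delta)$ count the good observations and the outliers with $x_i'\delta\neq0$. The margin is
$$\tau_n=n^{-1}\min_{\delta:R'\delta\ne0}\{n_{good}(\delta)-n_{out}(\delta)\}.$$

**Assumption 3.** *For a given $0<\tau\le1$, we have $\tau_n\ge\tau$ w.h.p.*

Suppose good and outlying regressors are each i.i.d. Then $\tau_n$ has a limit $\tau_\infty$, and Assumption 8 of Hao and Nielsen (2026) can be rearranged as $\lambda_\circ-\underline\lambda<\tau_\infty$. Their Theorem 3 bounds LTS uniformly over $\lfloor\underline\lambda n\rfloor\le h\le h_\circ$ under this condition, provided that all outlier errors diverge and there is no exact fit.

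## 3 LTS with the best $h$

### 3.1 Boundedness with arbitrary outliers

Our first result restricts the outliers only through the margin. In particular, it allows leverage points and errors of moderate size.

**Theorem 1.** *Suppose Assumptions 1, 2, 3 and let $0<\omega<\tau$. Let $\mathcal H_n\subseteq\{1,\dots,n\}$ contain $n$ and some $h\le h_\circ$, with consecutive elements at most $\omega n$ apart. Then $\min_{h\in\mathcal H_n}D_h=O_p(1)$.*

Unlike Theorem 3 of Hao and Nielsen (2026), this does not say where the bounded estimator is. We locate it in Section 4.2. The theorem fails for a mesh $\omega>\tau$, and with a negative margin every $h$ can fail; see Remark A.1.

**Example 3.1** (One binary regressor). Let $x_i'=(1,z_i)$, with $z_i=1$ for half of the good observations and half of the outliers. Then $\tau_n\to\lambda_\circ-1/2$. With unrestricted outlier errors, Hao and Nielsen (2026, Example 3.3) allow outlier shares below $1/3$. Theorem 1 allows shares below $1/2$.

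### 3.2 Upper bounds for categorical regressors

We next ask how the bound depends on the margin.

**Theorem 2.** *Suppose Assumptions 2(b), 3 with $R=I_p$, and that $|x_i|\le B$ for all $i\le n$. There is a constant $C$, depending only on $P_{good}$ and $B$, such that the following hold w.h.p.*

*(i) $\min_hD_h\le s_n\exp(C/\sqrt\tau)$.*

*(ii) If the design is saturated and the outlying regressors are in $\mathcal X$, then $\min_hD_h\le Cs_n/\sqrt\tau$.*

*(iii) If $|\varepsilon_j|\ge Cs_n/\sqrt\tau$ for every outlier $j$, then $D_{h_\circ}\le Cs_n$.*

Part (iii) replaces divergence of the outlier errors by a finite separation, and gives a bound that does not depend on $\tau$.

### 3.3 A lower bound for all $h$

The bound in part (i) is much larger than those in (ii) and (iii). Our main result shows that it cannot be improved.

**Theorem 3.** *Let $R=I_p$. Suppose the good regressors satisfy Assumption 2(b), the design is unsaturated, and each $v_k$ has first coordinate one. Let the good errors be i.i.d. standard normal and independent of the good regressors. There are $c,\tau_0>0$, depending only on $P_{good}$, with the following property.*

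*For each $0<\tau\le\tau_0$, one can add outliers with regressors in $\mathcal X$ and non-random errors $|\varepsilon_j|\ge c/\sqrt\tau$, such that $\lambda_\circ>1/2$, Assumption 3 holds, and w.h.p.*
$$\min_{1\le h\le n}D_h\ge\exp(c/\sqrt\tau).$$
*Moreover, w.h.p. $|b-\beta|/\sigma\ge\exp(c/\sqrt\tau)$ for every $h>K$ and every $b\in\mathcal B_h$.*

In these designs, the logarithm of the worst-case error of optimally tuned LTS is therefore of exact order $\tau^{-1/2}$. The separation in Theorem 2(iii) also has the right order. If outlier errors exceed a large multiple of $\tau^{-1/2}$, the error is bounded by a constant. If they only exceed a small multiple, it can be exponential.

The construction uses two groups of outliers. The *decoys* lie off a hyperplane $H$ and are fitted exactly by a remote parameter value. They fall short of the good observations off $H$ by a share of order $\tau$. The *ladder* lies in one cell of $H$ and has geometrically increasing responses.

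The idea is as follows. Suppose the ladder places a share $m$ of the sample on each unit of the logarithmic scale, and LTS retains it up to height $t$. This biases the fit by about $mt$. In an unsaturated design, the decoys can be placed so that they accommodate this bias better than the good observations do. Switching to the decoys then saves a loss of order $m^2t^2$, while making up their shortfall costs about $\tau t^2$. The decoys thus win when $m$ is a large multiple of $\sqrt\tau$. They keep winning as $h$ increases, until the ladder runs out at a height exponential in $1/m$. By then the ladder itself has ruined the fit.

**Example 3.2** (Two binary regressors). Let $x_i'=(1,z_{1i},z_{2i})$, with all four cells having positive probability. Then $K=4>p=3$, and Theorem 3 applies. Including the interaction $z_{1i}z_{2i}$ saturates the design. Theorem 2(ii) then applies, with the margin computed for the larger model.

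## 4 Choosing $h$

### 4.1 Rules based on the regressors

Define the smallest share of the sample that is good and off a relevant hyperplane,
$$d_\circ=\lambda_\circ\inf_{\delta:R'\delta\ne0}P_{good}\{x:x'\delta\ne0\}.$$
We say that a rule $\hat h$ *tolerates the ratio* $\rho$ if $D_{\hat h}=O_p(1)$ in every model satisfying Assumptions 1, 2 and
$$1-\lambda_\circ<\rho\,d_\circ .$$
The infeasible rule $\hat h=h_\circ$ tolerates $\rho=1$ (Hao and Nielsen, 2026, Section 3). No rule tolerates $\rho>1$, by Remark A.1.

Given the user's inputs, the algorithms of Hao and Nielsen (2026) depend on the data only through the regressors. A simple family of such rules is
$$\hat h_\gamma=n-\lfloor\gamma\hat d\rfloor,\qquad \hat d=\min_{\delta:R'\delta\ne0}|\{i\le n:x_i'\delta\ne0\}|,\qquad 0<\gamma<1 .$$
The breakdown point optimal formula, evaluated at the observed regressors, is $\hat h_{1/2}$.

**Theorem 4.** *Let $\gamma^*=(\sqrt5-1)/2$.*

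*(i) The rule $\hat h_\gamma$ tolerates $\rho$ if and only if $\rho\le\min(\gamma,1/\gamma-1)$. In particular, $\hat h_{\gamma^*}$ tolerates $\gamma^*$.*

*(ii) No rule that depends only on the regressors, even a randomised one, tolerates any $\rho>\gamma^*$.*

The barrier arises because the regressors do not reveal how many of the $\hat d$ observations are outliers. The counterexamples use one binary regressor, diverging outlier errors, and normal good errors whose variance may depend on the category.

The criterion compares contamination with the good design. If contamination is compared with the observed design, as is natural when only responses can be corrupted, $\gamma=1/2$ remains the appropriate choice.

**Example 4.1** (Twins data). Hao and Nielsen (2026, Table 3) have $n=183$. Their hyperplane shares give $\hat d=10$ for all coefficients, and $\hat d=32$ when self-employment is not of interest. The rule $\hat h_{1/2}$ gives 178 and 167, while $\hat h_{\gamma^*}$ gives 177 and 164.

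### 4.2 A rule based on residuals

Responses can be used to pass the barrier. Define
$$W_n(b)=\max_{\delta:R'\delta\ne0}\operatorname{med}\{|y_i-x_i'b|:x_i'\delta\ne0\},$$
where the median of $k$ numbers is the $\lceil k/2\rceil$-th smallest, and is zero if $k=0$. This combines least median of squares (Rousseeuw, 1984) with a maximum over directions, in the spirit of Maronna and Yohai (1993).

**Algorithm 1.**

(1) *Compute a minimiser $\tilde\beta$ of $W_n$.*

(2) *Choose $\hat h$ to minimise $\sup_{b\in\mathcal B_h}|R'(b-\tilde\beta)|$ over $1\le h\le n$.*

**Theorem 5.** *Suppose Assumptions 1, 2, 3 and write $\tilde D=|R'(\tilde\beta-\beta)|/\sigma$. Then*
$$D_{\hat h}\le\min_hD_h+2\tilde D=O_p(1).$$
*In particular, Algorithm 1 tolerates $\rho=1$. Under Assumption 2(b), w.h.p. $\tilde D\le Cs_n/\sqrt\tau$, where $C$ depends only on $\mathcal X$. If the good errors are also i.i.d. standard normal, then w.h.p. $\tilde D\le C\sqrt{\log(16/\tau)}$.*

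The bounds in Theorem 2(i, ii) are thus attained without knowledge of $\tau$, $h_\circ$ or $\sigma$. The last statement also applies to the data in Theorem 3. There, $\tilde\beta$ has an error of order at most $\sqrt{\log(1/\tau)}$, while LTS has an exponential error for every $h$.

## 5 Conclusion

A positive margin, with mild conditions on the good observations, is enough for some LTS estimator to be bounded. No rule based on the regressors alone can always find it. In unsaturated categorical designs, even the best $h$ can have an error exponential in $\tau^{-1/2}$. A guarantee of useful size at small margins therefore requires further restrictions on the outliers, such as separation, or a different estimator.

These are worst-case results, and we have not optimised the constants or the cost of Algorithm 1. The matching bounds concern the full coefficient vector and bounded outlying regressors. For subcoefficients or unbounded leverage, Theorem 1 gives boundedness, but we have not determined the exact order in $\tau$.

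# Appendix

## A Proofs for Main Results

By equivariance we set $\beta=0$ and $\sigma=1$, so that $y_i=\varepsilon_i$. Residuals are $r_i=y_i-x_i'b$. The function $L$ is non-decreasing, and $L(h)\le ns_n^2$ for $h\le h_\circ$. A solution retains observations with the $h$ smallest absolute residuals.

Under Assumption 2(b), write $\underline\pi=\min_k\pi_k$. As there are finitely many sets of cells, there is $c_0>0$ such that, for every $I\subseteq\{1,\dots,K\}$,
$$\sum_{k\in I}(v_k'a)^2\ge c_0|a|^2\quad\text{for all }a\in S_I=\operatorname{span}\{v_k:k\in I\}.\tag{1}$$
Let $C_0=(K/c_0)^{1/2}$. If $a$ is the projection of $b$ on $S_I$, then (1) gives
$$|v_k'b|\le t\ \text{ for all }k\in I\quad\Longrightarrow\quad|a|\le C_0t.\tag{2}$$

### A.1 Proof of Theorem 1

The first lemma is a variant of the passage from strips to hyperplanes in Hao and Nielsen (2026, Lemma A.7 and Proposition 3.3).

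**Lemma A.1.** *Suppose Assumption 2 and let $\eta>0$. There is a constant $C$ such that the following holds w.h.p. For all $b\in\mathbb R^p$ and $t>0$, we can write $b=a+\delta$ with $|a|\le Ct$ and*
$$|\{i\in\zeta_\circ:|x_i'b|\le t,\ x_i'\delta\ne0\}|\le\eta n .$$
*Under Assumption 2(b), we can take $C=C_0$ for every $\eta$.*

*Proof.* In case (b), use (2) with $I=\{k:|v_k'b|\le t\}$. The displayed set is then empty.

In case (a), we may rescale to $t=1$. The sets $\{x:|x'b|\le1,\ x'\delta\ne0\}$ form a Vapnik–Chervonenkis class, so their empirical frequencies converge uniformly (van der Vaart and Wellner, 1996, Sections 2.4, 2.6). It suffices to find $C$ such that each $b$ admits an $a$ with $|a|\le C$ and
$$P_{good}\{x:|x'b|\le1,\ x'(b-a)\ne0\}\le\eta/2 .$$

Suppose instead that, for each integer $k$, some $b_k$ violates this with $C=k$. Along any subsequence, the vectors $x$ for which $x'b_k$ is bounded form a subspace $S$. Choose a subsequence that maximises the dimension of $S$. Then $|x'b_k|\to\infty$ for each $x\notin S$, since otherwise a further subsequence would enlarge $S$.

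The projections $a_k$ of $b_k$ on $S$ are bounded. With $b=b_k$ and $a=a_k$, the probability above is at most $P_{good}\{x\notin S:|x'b_k|\le1\}$. This vanishes by dominated convergence, a contradiction. □

Write $t_h^2=L(h)/n+s_n^2$.

**Lemma A.2.** *Suppose Assumption 2 and let $\eta>0$. There is a constant $C$ such that the following holds w.h.p. For every $h$ and every solution $(\zeta,b)$ at $h$, we can write $b=a+\delta$, where $|a|\le Ct_h$ and at most $2\eta n$ indices $i\in\zeta\cap\zeta_\circ$ have $x_i'\delta\ne0$.*

*Proof.* Since $(x_i'b)^2\le2r_i^2+2\varepsilon_i^2$, we have
$$\sum_{i\in\zeta\cap\zeta_\circ}(x_i'b)^2\le2nt_h^2.\tag{3}$$
At most $\eta n$ of these indices have $|x_i'b|>t=t_h\sqrt{2/\eta}$. Apply Lemma A.1 with this $t$. □

*Proof of Theorem 1.* Let $\eta=(\tau-\omega)/3$. Choose $B$ so that w.h.p. at most $\eta n$ good observations have $|x_i|>B$. Work on the event where this holds, $\tau_n\ge\tau$, and Lemma A.2 applies with constant $C$. Call $h$ *safe* if $D_h\le Ct_h$.

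*1. Growth of $L$ after an unsafe value.* If $h$ is not safe, some solution has a decomposition $b=a+\delta$ with $R'\delta\ne0$. Define
$$\zeta^*=\{i\in\zeta:x_i'\delta=0\}\cup\{i\in\zeta_\circ:x_i'\delta\ne0,\ |x_i|\le B\}.$$
Then $|\zeta^*|\ge h-n_{out}(\delta)-2\eta n+n_{good}(\delta)-\eta n\ge h+\omega n$. In particular, $h+\omega n\le n$.

On the first part of $\zeta^*$, the fits $a$ and $b$ have the same residuals. Evaluating the fit $a$ on $\zeta^*$ gives
$$L(|\zeta^*|)\le L(h)+2ns_n^2+2nB^2C^2t_h^2 .$$
Hence there is a constant $C_1\ge1$ such that $t_{h'}\le C_1t_h$ for all $h'\le h+\omega n$.

*2. Iteration.* Start from a grid value $h\le h_\circ$, for which $t_h\le\sqrt2s_n$. While $h$ is unsafe, move to the largest grid value in $(h,h+\omega n]$. Such a value exists since $h<n$. Two successive moves advance by more than $\omega n$, so a safe value is reached within $2/\omega+1$ moves. At that value, $D_h\le\sqrt2\,C\,C_1^{2/\omega+1}s_n=O_p(1)$. □

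### A.2 Proof of Theorem 2

Work on the event where $\tau_n\ge\tau$, $h_\circ>n/2$, and each cell has at least $\underline\pi n/2$ good observations. For a proper subspace $S$, a generic $\delta\perp S$ has $x_i'\delta\ne0$ for all $x_i\notin S$. Therefore
$$|\{i\in\zeta_\circ:x_i\notin S\}|-|\{i\notin\zeta_\circ:x_i\notin S\}|\ge\tau n.\tag{4}$$
Given a solution $(\zeta,b)$, call a cell *kept* if $\zeta$ contains at least half of its good observations.

We use the penalised form of LTS; see, for example, Meng et al. (2026). For $t^2\ge3s_n^2$, define
$$\Phi_t(b)=\sum_{i=1}^n(t^2-r_i^2)_+=\max_\zeta\sum_{i\in\zeta}(t^2-r_i^2).$$
Let $h(t)$ maximise $ht^2-L(h)$ over $0\le h\le n$, with $L(0)=0$. Since $\Phi_t(0)>0$, we have $h(t)\ge1$. Every solution $(\zeta,b)$ at $h(t)$ maximises $\sum_{i\in\zeta}(t^2-r_i^2)$ over all pairs. Thus $b$ maximises $\Phi_t$, with $|r_i|\le t$ on $\zeta$ and $|r_i|\ge t$ off $\zeta$.

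*Proof of part (i).*

*1. Kept cells.* Let $\nu=2s_n/\sqrt{\underline\pi}$ and $t\ge\nu$, and take a solution at $h(t)$. Any half of the good observations in a cell includes one with $|\varepsilon_i|\le\nu$. Hence $|v_k'b|\le t+\nu\le2t$ for kept cells, and $|v_k'b|\ge t-\nu$ for the others.

Let $S$ be the span of the kept cells and $a$ the projection of $b$ on $S$. By (2), $|a|\le2C_0t$. Suppose $S\ne\mathbb R^p$. We bound $\Phi_t(b)-\Phi_t(0)$ in two parts.

*2. Observations in $S$.* Let $\zeta_S=\{i\in\zeta:x_i\in S\}$. On $\zeta_S$ we have $r_i=y_i-x_i'a$, so $|y_i|\le C_2t$ with $C_2=1+2BC_0$. Define
$$A(t)=\frac1{nt}\sum_{i=1}^n|y_i|\,\mathbb I\{|y_i|\le C_2t\}.$$
Applying (1) to the kept cells, observations in $S$ contribute at most
$$\sum_{i\in\zeta_S}\{2y_ix_i'a-(x_i'a)^2\}\le2B|a|\,ntA(t)-\frac{c_0\underline\pi n}4|a|^2\le C_3nt^2A(t)^2,$$
where $C_3=4B^2/(c_0\underline\pi)$.

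*3. Observations off $S$.* Each outlier contributes at most $t^2$. A good observation off $S$ is in a cell that is not kept. It has $|r_i|\ge t-\nu-|\varepsilon_i|$, and so $(t^2-r_i^2)_+\le2t(\nu+|\varepsilon_i|)$. Its term in $\Phi_t(0)$ is at least $t^2-\varepsilon_i^2$. By (4), observations off $S$ contribute at most
$$-\tau nt^2+2nt(\nu+s_n)+ns_n^2 .$$
This is at most $-\tau nt^2/2$ when $t\ge t_0=C_4s_n/\tau$, for a large constant $C_4$.

*4. Choice of $t$.* Since $\Phi_t(b)\ge\Phi_t(0)$, we have shown that for $t\ge t_0$ a solution at $h(t)$ can have $S\ne\mathbb R^p$ only if $A(t)\ge\{\tau/(2C_3)\}^{1/2}$. However,
$$\int_0^\infty A(t)\frac{dt}t=\frac1n\sum_{i:y_i\ne0}|y_i|\int_{|y_i|/C_2}^\infty\frac{dt}{t^2}\le C_2 .$$
Let $U=2C_2(2C_3/\tau)^{1/2}$. Then some $t\in[t_0,t_0e^U]$ has $A(t)<\{\tau/(2C_3)\}^{1/2}$. For this $t$, every solution at $h(t)$ has $b=a$. Thus $D_{h(t)}\le2C_0t_0e^U\le s_n\exp(C/\sqrt\tau)$. □

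*Proof of part (ii).* The fitted values $v_k'b$ vary freely, so $\Phi_t$ is maximised cell by cell. Let cell $k$ have $g_k$ good observations and $m_k$ outliers. By (4), $g_k-m_k\ge\tau n$.

Take $t^2=3s_n^2/\tau$. A fitted value of zero earns at least $g_kt^2-ns_n^2$. A fitted value outside $[-2t,2t]$ earns nothing from good observations with $|\varepsilon_i|\le t$. It therefore earns at most $m_kt^2+ns_n^2$, which is strictly less. Hence $|v_k'b|\le2t$ for all $k$, and (2) gives $D_{h(t)}\le2C_0t$. □

*Proof of part (iii).* Let $t=4s_n/\sqrt\tau$, and suppose all outliers have $|\varepsilon_j|\ge(1+BC_0)t$. Take a solution at $h_\circ$, and let $S$ be the span of the cells with $|v_k'b|\le t$. By (3), at most $\tau n/4$ good observations off $S$ are retained. By (2), outliers in $S$ have $|r_j|\ge t$, so at most $\tau n/16$ of them are retained.

If $S\ne\mathbb R^p$, then (4) gives $|\zeta|\le h_\circ-\tau n+5\tau n/16<h_\circ$, which is impossible. So $S=\mathbb R^p$, and at most $\tau n/16$ good observations are trimmed. The kept cells then span $\mathbb R^p$, since otherwise (4) would force at least $\tau n/2$ good observations to be trimmed. By (1) and (3), $c_0\underline\pi n|b|^2/4\le4ns_n^2$. □

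### A.3 Proof of Theorem 3

Let $\xi$ be the quantile function of $|\varepsilon|$ for a standard normal $\varepsilon$. Define $Q(t)=\int_0^t\xi(s)^2ds$ on $[0,1]$, and set $\xi(t)=Q(t)=0$ for $t<0$. Then $Q$ is uniformly continuous, strictly increasing on $[0,1]$, and $Q(1)=1$.

**Lemma A.3.** *Let $N$ i.i.d. standard normal errors be allocated to a fixed number of cells, independently of their values. The following hold uniformly in $0\le g\le N$.*

*(i) The sum of the $g$ smallest squared errors is $N\{Q(g/N)+o_p(1)\}$.*

*(ii) After subtracting a constant in each cell, any $g$ of the squares sum to at least $N\{Q(g/N)-o_p(1)\}$, uniformly in the constants.*

*Proof.* Part (i) holds for each limiting value of $g/N$ by the law of large numbers. It is uniform since the sums are monotone in $g$ and $Q$ is continuous.

For (ii), note that $P(|\varepsilon-a|\le s)\le P(|\varepsilon|\le s)$ for all $a$. Apply the Glivenko–Cantelli theorem in each cell. The share of shifted errors in $[-s,s]$ is then at most $P(|\varepsilon|\le s)+\rho_N$, where $\rho_N=o_p(1)$ depends on neither $s$ nor the constants. The $i$-th smallest absolute value is thus at least $\xi(i/N-\rho_N)$. Summing squares gives the lower bound $NQ(g/N-\rho_N)$. □

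The next lemma is where we use that the design is unsaturated. Let $\Gamma=\sum_k\pi_kv_kv_k'$.

**Lemma A.4.** *Under the conditions of Theorem 3, there are a hyperplane $H$ spanned by cells, a cell $u\in H$, two cells off $H$ which we label $v_1,v_2$, and a number $\theta$ with $|\theta|\le\underline\pi/4$, such that $\Delta=v_1v_1'-v_2v_2'$ satisfies*
$$\kappa=u'(\Gamma+\theta\Delta)^{-1}u-u'\Gamma^{-1}u>0 .$$

*Proof.* Choose a basis among the cells. As $K>p$, there is a further cell $v_2$. It has a non-zero coefficient on some basis vector $v_1$. Let $H$ be the span of the other basis vectors, so that $v_1,v_2\notin H$.

The vectors $v_1,v_2$ are distinct and have first coordinate one, so they are linearly independent. Hence $\Gamma^{-1}v_1$ and $\Gamma^{-1}v_2$ are not both orthogonal to $H$. Choose a cell $u\in H$ that is not orthogonal to both. Then $\Delta\Gamma^{-1}u\ne0$.

The function $f(\theta)=u'(\Gamma+\theta\Delta)^{-1}u$ has
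$$f''(0)=2(\Delta\Gamma^{-1}u)'\Gamma^{-1}(\Delta\Gamma^{-1}u)>0 .$$
Thus $f(\theta)>f(0)$ for some arbitrarily small $|\theta|$. □

*Proof of Theorem 3.* Write $N=h_\circ$. Let $\delta$ be a unit normal to $H$, and let $q=\sum_{k:v_k\notin H}\pi_k$, so that $0<q\le1-\underline\pi$. Constants $C$ depend only on $P_{good}$.

*1. Choice of constants.* Fix $0<\mu\le\underline\pi/4$ so small that
$$Q(1-2\mu/q)>\tfrac12,\qquad \min_{q/2\le\lambda\le1}\{Q(\lambda-\mu)-(1-q)Q(\lambda)\}>0.\tag{5}$$
Both inequalities hold at $\mu=0$, and hence for small $\mu$. Step 6 imposes a further upper bound on $\mu$ that depends only on $P_{good}$. Given $\mu$, we take $\tau\le q\mu/20$ sufficiently small and define
$$m=\Big(\frac{80\tau}\kappa\Big)^{1/2},\qquad y_*=\Big(\frac q{160\tau}\Big)^{1/2},\qquad T=\exp\Big(\frac\mu{4m}\Big).$$
Both $y_*$ and $\log T$ are constant multiples of $\tau^{-1/2}$, and $my_*$ does not depend on $\tau$. Choose $M>T$ such that
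$$M\min_{k:v_k\notin H}|v_k'\delta|>y_*e^{\mu/m}+2T\max_k|v_k|.\tag{6}$$

*2. Construction of the outliers.* Let $w_1=\pi_1+\theta-3\tau$, $w_2=\pi_2-\theta$, and $w_k=\pi_k$ for the other cells off $H$.

- In each cell $v_k\notin H$, place $\lfloor w_kN\rfloor$ *decoys* with response $Mv_k'\delta$. There are $(q-3\tau)N+O(1)$ decoys in total.
- In cell $u$, place *rungs* with responses $y_*\exp\{j/(mN)\}$, for $j=1,\dots,\lfloor\mu N\rfloor$.

All outlier errors exceed $y_*$ in absolute value. As $q+\mu<1$, we have $\lambda_\circ>1/2$ and $n\le2N$.

Off $H$, good observations outnumber outliers by $3\tau N+o_p(N)$. Any other hyperplane misses a cell of $H$, because cells span $H$. The excess off such a hyperplane is at least $(\underline\pi-\mu-|\theta|)N-o_p(N)\ge\underline\pi N/2-o_p(N)$. Thus w.h.p. $n\tau_n\ge2\tau N\ge\tau n$, and Assumption 3 holds.

For $h\le K$, the decoys give the exact fit $M\delta$, so $D_h>T$. It remains to rule out a solution $(\zeta,b)$ with $h>K$ and $|b|\le T$. Suppose there is one. All probability statements below are uniform in $h$, $\zeta$ and $b$.

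*3. At most half of the ladder is retained.* Let $\zeta$ contain $\ell$ rungs, whose responses sum to $N\varphi$. Comparing with the $\ell$ lowest rungs and bounding their sum by an integral gives
$$y_*e^{\ell/(mN)}\le y_*+\varphi/m.\tag{7}$$

Let $z=N^{-1}M\sum x_ix_i'\delta$, where the sum is over retained decoys. The normal equations and $\sum_{i\in\zeta_\circ}|\varepsilon_i|\le N$, which holds w.h.p., give $|\varphi u+z|\le C(T+1)$. Each decoy has $|x_i|\le C|x_i'\delta|$, so $|z|\le C\delta'z$. Since $\delta'u=0$, we have $\delta'z=\delta'(\varphi u+z)$. It follows that $|z|$, and hence $\varphi$, is at most $C(T+1)$.

By (7), $e^{\ell/(mN)}\le1+C(T+1)<T^2$ for small $\tau$. Thus $\ell<\mu N/2$.

*4. No decoy is retained.* By (6) and $|b|\le T$, each decoy has a larger absolute residual than each rung. Some rung is trimmed, so all decoys are trimmed. Hence $\zeta$ consists of $\ell$ rungs and $g=h-\ell$ good observations.

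*5. The case $g<(1-2\mu)N$.* Let $\lambda=h/N$, so that $\lambda<1-\mu$. Since $h>K$, two retained observations share a cell. Their responses differ almost surely, so $L(h)>0$. Then $h$ exceeds the number of decoys, and $\lambda\ge q/2$. By Lemma A.3(ii),
$$L(h)\ge N\{Q(\lambda-\mu)-o_p(1)\}.$$

The fit $M\delta$ has zero residuals on the decoys and residuals $\varepsilon_i$ on the good observations in $H$. Retain all decoys, and fill up to size $h$ with the smallest of those residuals. The share of good observations in $H$ that is needed is
$$\frac{\lambda-q+3\tau}{1-q}+o_p(1)\le\lambda+o_p(1),$$
because $3\tau\le q\mu\le q(1-\lambda)$. By Lemma A.3(i), $L(h)\le N\{(1-q)Q(\lambda)+o_p(1)\}$. The two bounds contradict (5) w.h.p.

*6. The case $g\ge(1-2\mu)N$.* Form $\zeta^*$ from $\zeta$ as follows. Remove the good observations off $H$, add all decoys, and add the $\lceil4\tau N\rceil$ lowest rungs not in $\zeta$. These rungs exist by step 3. W.h.p. $|\zeta^*|\ge h$. We obtain a contradiction by showing that $\zeta^*$ has a smaller residual sum of squares (RSS) than $\zeta$.

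Subtract $Mx_i'\delta$ from the responses in $\zeta^*$. This leaves its RSS unchanged, sets the decoy responses to zero, and affects no other response in $\zeta^*$. For either set, write $\mathrm{RSS}=\sum y_i^2-NE$, where
$$E=\Big(N^{-1}\sum x_iy_i\Big)'\Big(N^{-1}\sum x_ix_i'\Big)^{-1}\Big(N^{-1}\sum x_iy_i\Big).$$

We first compare the values of $E$. W.h.p. the matrix $N^{-1}\sum x_ix_i'$ is within $C\mu$ of $\Gamma$ for $\zeta$, and within $C\mu$ of $\Gamma+\theta\Delta$ for $\zeta^*$. The vector $N^{-1}\sum x_iy_i$ equals $\varphi u+e$ for $\zeta$ and $\varphi^*u+e^*$ for $\zeta^*$. Here $\varphi^*\ge\varphi\ge0$, while $e$ and $e^*$ come from the good errors.

In each cell, the sum of all good errors is $o_p(N)$. At most $2\mu N$ good errors are missing from $\zeta$. The Cauchy–Schwarz inequality therefore gives $|e|,|e^*|\le C\sqrt\mu$ w.h.p.

Take $\mu$ so small that the matrix perturbations change $u'\Gamma^{-1}u$ and $u'(\Gamma+\theta\Delta)^{-1}u$ by at most $\kappa/8$, with the inverses remaining bounded. Bound the cross terms by $\kappa\varphi^2/8+C\mu$ and $\kappa\varphi^{*2}/8+C\mu$. With $f$ as in Lemma A.4, we get
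$$E(\zeta)\le\{f(0)+\kappa/4\}\varphi^2+C\mu,\qquad E(\zeta^*)\ge\{f(\theta)-\kappa/4\}\varphi^{*2}-C\mu .$$
Hence
$$E(\zeta^*)-E(\zeta)\ge\kappa\varphi^2/2-C\mu.\tag{8}$$

We next compare the sums $\sum y_i^2$. The removed observations include all but $2\mu N$ of the good observations off $H$. By Lemma A.3(i) and (5), their squared responses sum to at least $qN/2$ w.h.p.

At most $5\tau N$ rungs are added, each with index at most $\ell+5\tau N$. For small $\tau$ we have $e^{5\tau/m}\le2$. By (7), each added rung is then at most $2(y_*+\varphi/m)$. Their squares sum to at most
$$40\tau N(y_*^2+\varphi^2/m^2)=N(q/4+\kappa\varphi^2/2).$$

Combining these two bounds with (8), the terms in $\varphi^2$ cancel, and
$$\mathrm{RSS}(\zeta)-\mathrm{RSS}(\zeta^*)\ge N(q/4-C\mu).$$
This is positive for small $\mu$. Then $L(h)\le\mathrm{RSS}(\zeta^*)<\mathrm{RSS}(\zeta)=L(h)$, a contradiction.

Thus w.h.p. every solution with $h>K$ has $|b|>T$. Take $c=\sqrt\tau\min(y_*,\log T)$, which does not depend on $\tau$. □

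### A.4 Proof of Theorem 4

Let $x_i'=(1,z_i)$ and $R=I_2$, with $z_i=1$ for $i\le d=\lfloor n/4\rfloor$ and $z_i=0$ otherwise. Then $\hat d=d$. For $\rho'>0$, we define two processes with these regressors. In both, all outliers have response $n^2$ and the good errors are independent.

- *Process A*, for $\rho'<1$. There are $\lfloor\rho'd\rfloor$ outliers, all with $z_i=0$. Good errors are standard normal.
- *Process B.* The group $z_i=1$ has $g=\lceil d/(1+\rho')\rceil$ good observations with standard normal errors, and $d-g$ outliers. The group $z_i=0$ is good and has $N(0,\alpha^2)$ errors.

Both satisfy Assumptions 1, 2(b), and both have $1-\lambda_\circ=\rho'd_\circ$.

**Lemma A.5.** *In both processes, $\min_{h>h_\circ}D_h\to\infty$ in probability. In process B with $\alpha>0$ small, also $\min_{h\le n-g}D_h\to\infty$ in probability.*

*Proof.* If a solution retains an outlier, the fitted mean in that group is at least $(n^2-\sum_{i\in\zeta_\circ}|\varepsilon_i|)/n=n-O_p(1)$. This proves the first claim.

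For the second, the outliers give an exact fit when $h\le2$. Suppose a solution with $3\le h\le n-g$ retains no outlier, and retains $k$ good observations with $z_i=1$. Almost surely it has a non-zero residual.

If $k<d-g$, replace those $k$ observations, and an observation with non-zero residual, by outliers. This lowers the RSS, a contradiction.

If $k\ge d-g$, then Lemma A.3(ii) gives $L(h)\ge c_1n$ w.h.p., where $c_1>0$ does not depend on $\alpha$. But the group $z_i=0$ and the outliers form a set of size $n-g$ with RSS at most $\alpha^2n$ w.h.p. This is a contradiction when $\alpha^2<c_1$. □

**Remark A.1.** In process B, $n\tau_n=2g-d$ and $n-g=h_\circ-n\tau_n$. So LTS diverges for all $h$ outside $(h_\circ-n\tau_n,h_\circ]$. A grid whose mesh exceeds the margin can miss this interval. If $\rho'>1$, the interval is empty, and every rule fails.

*Proof of Theorem 4.*

*1. Sufficiency in (i).* Suppose $1-\lambda_\circ<\min(\gamma,1/\gamma-1)d_\circ$. Hyperplane frequencies of the good regressors converge uniformly, so $\min_{R'\delta\ne0}n_{good}(\delta)/n\to d_\circ$ in probability. Hence
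$$d_\circ-o_p(1)\le\hat d/n\le d_\circ+1-\lambda_\circ+o_p(1).$$
We have $\gamma d_\circ>1-\lambda_\circ$ and $\gamma(d_\circ+1-\lambda_\circ)<d_\circ$. So, for some $\eta>0$, w.h.p.
$$n-h_\circ\le n-\hat h_\gamma\le(d_\circ-4\eta)n .$$
Decompose any solution at $\hat h_\gamma$ by Lemma A.2. If $R'\delta\ne0$, then w.h.p. at least $(d_\circ-3\eta)n$ good observations are trimmed, which is too many. Thus $|R'b|\le|a|\le\sqrt2Cs_n$.

*2. Necessity in (i).* If $\rho>\min(\gamma,1/\gamma-1)$, choose $\rho'<1$ strictly between these two numbers. Then either $\gamma<\rho'$ or $\gamma>1/(1+\rho')$. For large $n$, the first case gives $\hat h_\gamma>h_\circ$ in process A. The second gives $\hat h_\gamma\le n-g$ in process B. Apply Lemma A.5.

*3. Part (ii).* Choose $\gamma^*<\rho'<\min(\rho,1)$. Since $\gamma^*(1+\gamma^*)=1$, we have $\rho'>1/(1+\rho')$. So $\lfloor\rho'd\rfloor\ge g$ for large $n$, and every $h$ satisfies $h>n-\lfloor\rho'd\rfloor$ or $h\le n-g$.

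A rule based on the regressors has the same distribution in both processes. One of these two inequalities therefore holds for $\hat h$ with probability at least $1/2$ for infinitely many $n$. By Lemma A.5, $D_{\hat h}$ is not $O_p(1)$ in the corresponding process. □

### A.5 Proof of Theorem 5

*Proof.* We can write $W_n(b)=\min_\zeta\max_{i\in\zeta}|r_i|$, where $\zeta$ ranges over the sets containing at least half of the observations off each relevant hyperplane. There are finitely many such sets, and minimising over $b$ for each is a linear programme. Hence $\tilde\beta$ exists.

Work on $\{\tau_n\ge\tau\}$. Let $e>0$ be such that at most $\tau n/8$ good errors exceed $e$ in absolute value. For $R'\delta\ne0$,
$$n_{good}(\delta)-\tau n/8\ge\{n_{good}(\delta)+n_{out}(\delta)\}/2 .$$
Thus $W_n(\tilde\beta)\le W_n(0)\le e$.

Write $\tilde\beta=a+\delta$ using Lemma A.1 with $t=2e$ and $\eta=\tau/8$. Suppose $R'\delta\ne0$. At least half of the observations with $x_i'\delta\ne0$ have $|r_i|\le e$. At least $\{n_{good}(\delta)-n_{out}(\delta)\}/2\ge\tau n/2$ of these are good, and at least $3\tau n/8$ of those have $|x_i'\tilde\beta|\le2e$. This contradicts Lemma A.1. So w.h.p. $\tilde D\le|a|\le2Ce$, with $C=C_0$ under Assumption 2(b).

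By Markov's inequality, we can always take $e=s_n\sqrt{8/\tau}$. For standard normal errors, $P(|\varepsilon|>e)\le\exp(-e^2/2)$, so w.h.p. we can take $e=\{2\log(16/\tau)\}^{1/2}$. This proves the bounds on $\tilde D$.

The definition of $\hat h$ and the triangle inequality give $D_{\hat h}\le\min_hD_h+2\tilde D$, which is $O_p(1)$ by Theorem 1. Finally, $\tau_n\ge d_\circ-(1-\lambda_\circ)-o_p(1)$. So $1-\lambda_\circ<d_\circ$ implies Assumption 3 for some $\tau>0$, and the rule tolerates $\rho=1$. □
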